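\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ct}{\mathrm{ct}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Course Sequence Recommendations with Divisible Effort: An $O(\log\log N)$ Approximation for Arbitrary Prerequisites}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A student who spreads effort over many courses fails each of them more often, and every failure delays the courses that depend on it. Dynamic programming finds the optimal adaptive course sequence, but needs exponentially many states. This paper gives a randomized polynomial-time algorithm for $N$ mandatory courses that are offered every quarter. The prerequisite graph is arbitrary. Outcomes are independent, with known failure probabilities that depend arbitrarily on the course and on the effort it receives. If a quarter's effort may be divided unequally, the expected time to graduation is within a factor $O(\log\log N)$ of the optimal adaptive policy, where the standard relaxation gives $O(\log N)$. If effort must be divided equally and failure probabilities are non-decreasing in the load, as in the model of Xu, Xing and van der Schaar, the factor is $O(\log N)$. The algorithm simulates students and learns when a poor record in a course and its prerequisites calls for extra effort. The analysis turns the simulated critical paths into a lower bound on every adaptive policy. The usual comparison with a clairvoyant student cannot give the first guarantee, since we show that such a student can be faster by a factor $\Omega(\sqrt{\log N})$.
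\end{abstract}

\section{Introduction}
How many courses to take at once, and which of them to protect, is a basic question in academic advising. Xu, Xing and van der Schaar \cite{xu} made it precise. In their model, a student who takes $k$ courses in a quarter fails course $n$ with probability $\epsilon_n(k)$, which grows with $k$ because effort is shared. They showed that the heaviest permitted load need not be best, and computed an optimal policy by backward induction over the possible sets of passed courses. There can be $2^N$ such sets. The same question arises on a much larger scale when unreliable computing tasks with dependencies share a resource that makes them more reliable. An efficient algorithm faces three difficulties:
\begin{itemize}
\item \textbf{Shared Effort} Protecting one course takes effort from the others. The return on effort may differ arbitrarily between courses.
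\item \textbf{Unlucky Chains} Graduation waits for the unluckiest of possibly exponentially many prerequisite chains. A chain can become late through many moderate delays, none of which is alarming by itself.
\item \textbf{Adaptive Benchmark} The optimal policy reacts to the entire transcript. It can still be much slower than a student who knows all outcomes in advance, so a useful lower bound must exploit what the policy does not know.
\end{itemize}

In this paper, we construct a policy in two phases. The first solves a linear program to choose a base effort for each course. The second repeatedly simulates a student and inspects the critical path. When a short pattern of failures has appeared there often enough to justify the expense, the algorithm adds a rule that answers the pattern with more effort.

We assume that all courses are mandatory and that attempts fail independently with known probabilities. Unless stated otherwise, every course is offered in every quarter. Our contributions are the following:
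\begin{itemize}
\item When effort may be divided unequally, we give a randomized polynomial-time $O(\log\log N)$-approximation to the minimum expected time to graduation, for every prerequisite graph and every effort--failure trade-off (Theorem~\ref{thm:main}). The effort given to a course depends on the transcript only through that course and its direct and indirect prerequisites.
\item We prove a lower bound on all adaptive policies in terms of any sufficiently spread-out distribution of paths (Proposition~\ref{prop:lower}).
\item For the equal division of \cite{xu}, with non-decreasing $\epsilon_n(k)$ and any load limit, we obtain an $O(\log N)$-approximation. Both guarantees lose a factor $\tau$ if each course is only required to be offered once in every $\tau$ consecutive quarters (Corollary~\ref{cor:equal}).
\item We show that two simpler approaches each lose $\Omega(\sqrt{\log N})$: choosing effort from a course's own failure count, and comparing with a clairvoyant student (Propositions~\ref{prop:own} and~\ref{prop:clair}).
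\end{itemize}
These are asymptotic guarantees with large constants. They are of interest when many courses or tasks can run at once: under a load limit $C$, taking one course at a time is already a $C$-approximation.

Section II discusses earlier work. Section III constructs the policy, and Section IV compares it with the optimum. Section V treats equal effort and course availability and gives the two counter-examples. Section VI concludes.

\section{Related Work}
The exact method of \cite{xu} also covers electives and arbitrary calendars. Han et al.\ \cite{han} study stochastic sequencing over prerequisite graphs when one concept is attempted at a time, and show that the randomness can then be removed exactly. Our difficulty comes from simultaneous attempts.

Without failures, trading effort for speed under precedence constraints is the scheduling of malleable or moldable jobs. Constant factors follow from the time--cost trade-off relaxation \cite{skutella,ltw}. Jansen and Ohnesorge \cite{jo} obtain $2+\varepsilon$ for monotone jobs, and show that $2-\varepsilon$ is NP-hard even for ordinary unit jobs, a special case of our problem. Our first phase is the standard rounding of \cite{skutella,ltw}.

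The closest stochastic problem is multiprocessor scheduling under uncertainty, introduced by Malewicz \cite{malewicz}, in which several unreliable machines may attempt the same job. Improving on Lin and Rajaraman \cite{lr}, Crutchfield et al.\ \cite{crutch} obtain a doubly logarithmic ratio for independent jobs, and larger, polylogarithmic ratios for chains and forests. Their machines are unrelated, whereas we have one resource with arbitrary returns, so neither model contains the other. We use their representation of failures by random thresholds. Their doubly logarithmic bound is proved against a clairvoyant scheduler, which Proposition~\ref{prop:clair} rules out here. Benoit et al.\ \cite{benoit} study moldable jobs that are re-executed under arbitrary failure scenarios. We know of no earlier sublogarithmic guarantee that allows both an arbitrary precedence graph and an arbitrary dependence of failures on effort.

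Our learning step is a rent-or-buy rule \cite{karlin}. The lower bound is inspired by the spread lemma \cite{alwz,fknp}, its proof by planting \cite{mnsz}, and the selector process theorem \cite{pp}. These results find a member of a spread-out family, or a heavy part of one, inside a random set. We need such a set to survive an adversary who accelerates some of its elements after seeing part of the randomness. For this we combine the density-restoring partition of G\"o\"os, Pitassi and Watson \cite{gpw}, in the form for set families used by Kupavskii and Zakharov \cite{kz}, with the fact that two paths through a common course can be spliced. We prove everything we need from this area directly.

\section{Course Sequence Recommendation: Policy Construction}
The courses are $1,\dots,N$. We write $m\prec n$ if $m$ is a direct or indirect prerequisite of $n$, and call a totally ordered set a \emph{chain}. A course is \emph{feasible} if it has not been passed and all its prerequisites have.

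Each course has an explicit nonempty list of \emph{modes}. Mode $a$ has an effort $\eta_a\in(0,1]$ and a failure probability $\epsilon_a\in[0,1)$. In each quarter the student attempts some feasible courses, each once and in one mode, with total effort at most $1$. An attempt in mode $a$ fails with probability $\epsilon_a$, independently of everything else. For example, the data of \cite{xu} give the modes $(1/k,\epsilon_n(k))$. A policy may use the whole history. Let $\OPT$ be the least expected number of quarters needed to pass all courses. Since there are finitely many states and actions, a deterministic policy attains it. Running times count arithmetic, rounding, $\exp$, $\ln$ and uniform random draws at unit cost.

\textbf{Thresholds} As in \cite{crutch}, give the courses independent exponential variables $X_n$ of mean $1$. An attempt in mode $a$ adds $-\ln\epsilon_a\in(0,\infty]$ to the \emph{mass} of its course, and the course is passed when its mass reaches $X_n$. By memorylessness, this is the same process. We may reveal $X_n$ once $n$ is passed, because a policy can draw it from its conditional distribution given the observed attempts.

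\textbf{Parameters} Throughout,
\begin{gather*}
\ell=\max\{100,\lceil\log_2N\rceil\},\qquad \kappa=\ln\ell,\qquad K=24\kappa,\\
\Lambda=(\ell+1)K\le\ell^3,\qquad \rho=\ell^{-2},\qquad r=\ell^{-12},\qquad H=2^{6\ell}.
\end{gather*}
Thus $e^{-K}=r^2$. The \emph{speed} $\lambda_a$ of a mode is the number $2^j$, $j\in\mathbb Z$, with
\begin{equation}\label{eq:speed}
\lambda_a\le\min\{-\ln\epsilon_a,\Lambda\}<2\lambda_a .
\end{equation}
``Faster'' always means of strictly greater speed. For each course and each speed that occurs, we \emph{retain} one mode of least effort. Our policy uses only retained modes. The optimal policy may use any mode.

\textbf{Rounds} Our policy works in \emph{rounds}. In a round, every feasible course is attempted once. We execute a round by filling quarters with its attempts in any order, opening a new quarter when the next attempt does not fit. Two consecutive quarters of a round carry effort greater than $1$, so a round of total effort $y$ takes at most $1+2y$ quarters. Hence
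\begin{equation}\label{eq:pack}
\text{number of quarters}\le\text{number of rounds}+2\cdot\text{total effort}.
\end{equation}

\subsection{Base Plan Phase}
\begin{lemma}\label{lem:base}
In polynomial time one can find a number $T_0\le\OPT$ and a retained \emph{base mode} $a_n$ for each course such that, with $d_n=\max\{1,1/\lambda_{a_n}\}$,
\[
\sum_{n\in\mathcal C}d_n\le4T_0\ \text{ for every chain }\mathcal C,
\qquad \sum_n\eta_{a_n}d_n\le4T_0 .
\]
\end{lemma}
\begin{proof}
Take a variable $x_a\ge0$ for each mode of each course. Put $s_n=\sum_ax_a$ and $y_n=\sum_a\eta_ax_a$, with sums over the modes of $n$. Minimize $T_0$ subject to $\sum_a(1-\epsilon_a)x_a=1$ for each course, $\sum_ny_n\le T_0$, and $\sum_{n\in\mathcal C}s_n\le T_0$ for each chain. Completion-time variables express the last constraints in polynomial size. The expected numbers of attempts under an optimal policy are feasible with value $\OPT$.

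Under the distribution $(1-\epsilon_a)x_a$ on the modes of $n$, the quantity $(1/s_n+\eta_a/y_n)/(1-\epsilon_a)$ has mean $2$. Choose a mode $a$ for which it is at most $2$, and let $a_n$ be the retained mode of the same speed. By \eqref{eq:speed}, $d_n\le2/(1-\epsilon_a)$. Thus $d_n\le4s_n$ and $\eta_{a_n}d_n\le4y_n$.
\end{proof}

An attempt in mode $a_n$ succeeds with probability at least $1-e^{-\lambda_{a_n}}\ge1/(2d_n)$. So any policy makes at most $2d_n$ such attempts in expectation, and spends expected effort at most $8T_0$ on base modes.

\textbf{Remark}: With base modes alone, course $n$ needs at most $(1+X_n)d_n$ attempts. Since $\E\max_nX_n=O(\log N)$, this gives the standard bound $O(T_0\log N)$.

\subsection{Rule-Based Policies}
For $1\le i\le\ell$, the \emph{stage} $(n,i)$ is the mass interval $[iK,(i+1)K)$ of course $n$. It is \emph{reached} if $X_n>iK$. We order stages by $(m,i)\prec(n,j)$ if $m\prec n$, or if $m=n$ and $i<j$. There are $N\ell\le4^\ell$ stages. Any $j$ stages of one course include one of index at least $j$, so every set $A$ of stages satisfies
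\begin{equation}\label{eq:reach}
\Pr(\text{all stages of $A$ are reached})\le r^{2|A|}.
\end{equation}

A \emph{rule} is a pair $(A,a)$, where $A$ is a nonempty chain of stages and $a$ is a retained mode of the course to which the last stage of $A$ belongs. The rule \emph{fires} if all stages of $A$ are reached. Given a set $\mathcal R$ of rules, the mode \emph{prescribed} for a reached stage $(n,i)$ is the fastest among $a_n$ and the modes of the firing rules whose last stage is $(n,j)$ for some $j\le i$.

The policy $\pi_{\mathcal R}$ attempts a course in its base mode if its current mass is below $K$ or at least $\Lambda$. Otherwise it uses the mode prescribed for the stage containing the current mass. This requires only the mass of the course and the thresholds of its prerequisites, so the policy is implementable.

To measure delays, put $\delta=4^{-\ell}T_0$. An \emph{item} $v$ consists of a stage $\phi(v)=(n,i)$ and a retained mode of $n$ whose speed $\lambda_v$ satisfies $\lambda_{a_n}\le\lambda_v\le1/\delta$. Its \emph{weight} is
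\[
w_v=\lfloor1/(\delta\lambda_v)\rfloor\ge1 .
\]
Since $d_n\le4T_0$, each stage has at most $2\ell+3\le3\ell$ items. There are at most $2^{3\ell}$ items in all.

A \emph{path} is a set of items whose stages are distinct and form a chain. Its items inherit their order from the stages. By Lemma~\ref{lem:base}, every path $P$ has total weight $w(P)\le4\ell4^\ell$. Let $L=2^D$ be the least power of two exceeding $4\ell4^\ell$. Then
\begin{equation}\label{eq:L}
w(P)<L,\qquad D\le3\ell,\qquad \delta L\le8\ell T_0 .
\end{equation}
An item is \emph{active} if its stage is reached and its mode is the prescribed one. Let $W(\mathcal R,X)$ be the greatest weight of a path of active items. Adding rules cannot slow any stage, so it cannot increase $W$.

\begin{lemma}\label{lem:rounds}
The expected number of rounds of $\pi_{\mathcal R}$ is at most $2K\delta\,\E W(\mathcal R,X)+11KT_0$.
\end{lemma}
\begin{proof}
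The number of rounds is the greatest total number of attempts along a chain of courses. Attempts starting at mass at least $\Lambda$ use base modes, so their expected number over all courses is at most $e^{-\Lambda}\sum_n2d_n\le T_0$. Course $n$ has at most $(K+1)d_n$ attempts starting at mass below $K$.

Consider its remaining attempts. Let $z_n$ be the sum of the reciprocal prescribed speeds over its reached stages. The prescribed speed $\lambda(x)$ is non-decreasing in the mass $x$. If consecutive attempts at masses $x<x'$ use the same mode, then $\int_x^{x'}dy/\lambda(y)\ge1$. So the number of attempts is at most $Kz_n$ plus the number of distinct modes used. At most $z_n$ of these modes have speed below $1$, and at most $1+\log_2\Lambda\le K$ have speed at least $1$.

Course $n$ therefore has at most $(2K+1)d_n+2Kz_n$ attempts starting below $\Lambda$. A reached stage contributes at most $\delta(w_v+1)$ to $z_n$ if it has an active item $v$, and at most $\delta$ otherwise. Along a chain, $\sum z_n\le\delta W+\delta N\ell\le\delta W+T_0$. Lemma~\ref{lem:base} completes the bound.
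\end{proof}

\subsection{Rule Learning Phase}
Let $v$ be an item of a path $P$. The \emph{window} of $v$ in $P$ consists of the stages of those items $u\preceq v$ of $P$ for which the items strictly between $u$ and $v$ have total weight at most $\ell^4w_u$. Thus a long delay is remembered for longer than a short one. A \emph{pattern} of $v$ in $P$ is a subset $A$ of the window that contains $\phi(v)$. We then say that $P$ \emph{exhibits} $(v,A)$.

Walking backward from $v$, each member of the window multiplies the weight traversed by at least $1+\ell^{-4}$. So a window has at most $2+\ell^4D\le4\ell^5$ stages, and
\begin{equation}\label{eq:patterns}
\sum_{A\text{ pattern of $v$ in $P$}}r^{|A|}\le r(1+r)^{4\ell^5}\le2r .
\end{equation}

For an item $v$, let $c_v$ be the least value of $\eta_a/\lambda_a$ over the faster modes $a$ of its course, and let $a_v^+$ be a retained mode attaining it. Put $c_v=\infty$ if there is no faster mode. Define
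\[
g_v=c_v/(\delta w_v),
\]
which compares the price of accelerating $v$ with the delay it causes. Algorithm~\ref{alg} adds a rule when a pattern has been critical with frequency at least $g_vr^{|A|}$.

\begin{algorithm}[h]
\caption{Rule Learning}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Initialization}: $\mathcal R=\emptyset$; every counter $\ct(v,A)$ is $0$.
\For{$j=1,\dots,H$}
\State Draw fresh thresholds $X$ and find a heaviest path $P_j$ of active items.
\For{each $(v,A)$ exhibited by $P_j$ with $r^{|A|}\ge H^{-1/2}$}
\State $\ct(v,A)\gets\ct(v,A)+1$
\If{$\ct(v,A)\ge Hg_vr^{|A|}$}
\State Add the rule $(A,a_v^+)$ to $\mathcal R$.
\EndIf
\EndFor
\EndFor
\State \Return $\pi_{\mathcal R}$
\end{algorithmic}
\end{algorithm}

Line 3 is a longest-path computation in an acyclic graph. By \eqref{eq:patterns}, line 4 lists at most $H^{1/2}$ patterns per item. Only nonzero counters are stored, and $H=O(N^6)$. So the algorithm, and each decision of its policy, take polynomial time.

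\begin{lemma}\label{lem:effort}
For every outcome of Algorithm~\ref{alg}, the expected total effort of $\pi_{\mathcal R}$ is at most $9T_0$.
\end{lemma}
\begin{proof}
Base modes cost at most $8T_0$. Any other mode $a$ is used only if one of its rules fires, and then in at most $1+\Lambda/\lambda_a\le2\Lambda/\lambda_a$ attempts. By \eqref{eq:reach} and line 6, the rule added for $(v,A)$ has expected cost at most
\[
2\Lambda c_vr^{2|A|}\le2\Lambda\delta w_vr^{|A|}\,\ct(v,A)/H .
\]
Summing over the increments of the counters and using \eqref{eq:L} and \eqref{eq:patterns} gives at most $2\Lambda\delta L\cdot2r\le32\Lambda\ell rT_0\le T_0$.
\end{proof}

Let $\mu$ be the distribution of $P_j$ when $j$ is uniform in $\{1,\dots,H\}$, taken over all the randomness of the algorithm. It is not the empirical distribution of one run, and it is used only in the analysis.

\begin{lemma}\label{lem:spread}
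For the final set $\mathcal R$ and fresh thresholds $X$, we have $\E W(\mathcal R,X)\le\E_\mu w(P)$. Moreover, for every set $A$ of stages and every item $v$,
\begin{align}
\mu(P\text{ uses all stages of }A)&\le r^{2|A|},\label{eq:S1}\\
\mu(P\text{ exhibits }(v,A))&\le(g_v+H^{-1/2})\,r^{|A|}.\label{eq:S2}
\end{align}
\end{lemma}
\begin{proof}
The first claim holds because rules are only added and each iteration uses fresh thresholds. Inequality \eqref{eq:S1} follows from \eqref{eq:reach}, and it implies \eqref{eq:S2} when $r^{|A|}<H^{-1/2}$.

Suppose $r^{|A|}\ge H^{-1/2}$ and $g_v<\infty$. Once $(A,a_v^+)$ has been added, $v$ is inactive whenever all stages of $A$ are reached, so no later path exhibits $(v,A)$. Hence at most $Hg_vr^{|A|}+1$ iterations exhibit it. Divide by $H$ and use $1/H\le H^{-1/2}r^{|A|}$.
\end{proof}

Lemma~\ref{lem:spread} says that the delays which remain are not concentrated on any pattern that is cheap to repair. We next show that no policy can avoid such delays.

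\section{Comparison with the Optimal Adaptive Policy}
In this section, $\mu$ is any distribution on paths satisfying \eqref{eq:S1} and \eqref{eq:S2}, and
\[
Q=\OPT/(\kappa\delta).
\]
We will bound $\E_\mu w(P)$ in terms of $Q$. We first mark random stages in a run of the optimal policy. A mark represents a delay $24$ times shorter than a reached stage, and is much more likely. We then splice paths from the support of $\mu$ into a chain of marked stages, and show that the optimal policy accelerates little of it.

\subsection{Marking the Optimal Policy}
\emph{Mark} each stage independently with probability $\rho$. If $J_n$ is the number of marked stages of course $n$, then $\Pr(J_n\ge j)\le(\ell\rho)^j=e^{-\kappa j}$. We can therefore couple the marks of $n$ with its threshold so that $X_n\ge\kappa J_n$, independently across courses. Run a deterministic optimal policy on these thresholds, and let $T$ be its graduation time.

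Assign to the $j$th marked stage of $n$ the mass interval $(\kappa(j-1),\kappa j]\subseteq[0,\Lambda]$. An attempt \emph{covers} the interval between the masses before and after it. Since $X_n\ge\kappa J_n$, all assigned intervals are covered. An item $v$ is \emph{rushed} if its stage is marked and at least half of the assigned interval is covered by attempts faster than $\lambda_v$. Let $b_v$ be the probability of this event. If $c_v=\infty$, then $b_v=0$, and we omit such items from all sums involving $b_v$.

\begin{lemma}\label{lem:opt}
\begin{enumerate}
\item[(a)] In every run, every path of marked, unrushed items has weight at most $4T/(\kappa\delta)$.
\item[(b)] $\sum_vw_vg_vb_v\le12\ell Q$.
\item[(c)] The marks on stages $\succ\phi(v)$ are independent of the pair consisting of all other marks and the event that $v$ is rushed.
\end{enumerate}
\end{lemma}
\begin{proof}
Charge each unit of mass in $[0,\Lambda]$ that is covered in mode $a$ with time $1/(2\lambda_a)$ and effort $\eta_a/(2\lambda_a)$. By \eqref{eq:speed}, one attempt accounts for at most one quarter and at most its own effort.

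The interval of a marked, unrushed item is charged time at least $\kappa/(4\lambda_v)\ge\kappa\delta w_v/4$. Attempts along a chain occur in distinct quarters, which proves (a).

The interval of a rushed item is charged effort at least $\kappa c_v/4=\kappa\delta w_vg_v/4$. The total effort is at most $T$, and a stage has at most $3\ell$ items. Taking expectations proves (b).

For (c), let $\phi(v)=(n,i)$. The marks on $(n,1),\dots,(n,i)$ determine whether this stage is marked and, if so, its interval $(\kappa(j-1),\kappa j]$. In that case $X_n\ge\kappa j$. Up to and including the choice of the attempt that brings the mass of $n$ to at least $\kappa j$, the run therefore agrees with the run in which $X_n$ is replaced by $\infty$. That run never attempts a course $m\succ n$. So being rushed is a function of these $i$ marks and the thresholds $X_m$ with $m\not\succeq n$, which proves (c).
\end{proof}

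Part (c) is where we use that the optimal policy cannot see the future.

\subsection{Decomposing the Path Distribution}
Lay out each path on the positions $1,\dots,L-1$. Its items appear in order from the left, item $v$ occupies $w_v$ consecutive positions, and the remaining positions are blank. The \emph{letter} at a position is either blank, or the item there together with the first position it occupies. There are at most $2^{6\ell}$ letters.

View the positions as the nodes of the complete binary search tree with root $L/2$ and $D$ levels. Node $t$ has the open interval $I_t=(t-2^j,t+2^j)$, where $2^j$ is the largest power of two dividing $t$. Each endpoint of $I_t$ is $0$, $L$ or a proper ancestor of $t$. On each level, the lengths $|I_t|$ sum to $L$. Below, a node counts as its own ancestor unless we say ``proper''.

For each node $t$ we partition the support of $\mu$ into \emph{$t$-classes}, refining the partition of its parent. Each class $h$ carries a set $F_h$ of items common to its paths, and satisfies
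\begin{equation}\label{eq:inv}
\mu(B\subseteq P\mid h)\le r^{|B|}\quad\text{for every set $B$ of items disjoint from $F_h$}.
\end{equation}
Give the root a formal parent whose only class is the whole support, with $F_h=\emptyset$. This class satisfies \eqref{eq:inv} by \eqref{eq:S1}, and we declare it \emph{regular}.

To split a class $h$ of the parent of $t$, first divide it according to the letter at $t$. For each part $\Omega$, repeat the following until $\Omega$ is empty:
\begin{enumerate}
\item Choose an inclusion-maximal set $R$ of items, disjoint from $F_h$, with $\mu(R\subseteq P\mid\Omega)\ge r^{|R|}$. Such a set exists because the empty set satisfies the inequality.
\item Create the $t$-class $h'=\{P\in\Omega:R\subseteq P\}$, with $F_{h'}=F_h\cup R$. Call it \emph{regular} if $h$ is regular and currently $\mu(\Omega)\ge2^{-7\ell}\mu(h)$.
\item Remove $h'$ from $\Omega$.
\end{enumerate}
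Maximality of $R$ gives \eqref{eq:inv} for $h'$. In particular, if the letter at $t$ is not blank, then its item, denoted $v(h')$, belongs to $F_{h'}$.

The items at the endpoints of $I_t$ belong to $F_h$, so an item of $R$ lies wholly inside or wholly outside $I_t$. Which case occurs is determined by comparing it with the letters at those endpoints, and is therefore the same for all paths in $h'$. Define
\[
R_{h'}^+=\{u\in R:\ u\text{ lies in }I_t,\ w_u\ge\ell^{-4}|I_t|\},\qquad \Pi_{h'}=\Pi_h\cup R_{h'}^+,
\]
starting from $\Pi=\emptyset$ at the formal parent. The items of $\Pi_{h'}$ are those we will require to be marked.

A class $h$ is \emph{live} if it is regular, its letter is not blank, and $v(h)\in\Pi_h$. Classes at different nodes are regarded as distinct. Unless restricted, a sum over live classes ranges over all nodes.

\begin{lemma}\label{lem:classes}
\begin{enumerate}
\item[(a)] Every regular class has $|F_h|\le\ell^2$.
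\item[(b)] $\sum_{h\text{ live}}\mu(h)\ge\E_\mu w(P)-4L/\ell$.
\item[(c)] For a live class $h$, let $A_h=\{\phi(u):u\in\Pi_h,\ u\preceq v(h)\}$. Every path in $h$ exhibits $(v(h),A_h)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) A regular step gives $\mu(h')\ge2^{-7\ell}r^{|R|}\mu(h)$. Together with \eqref{eq:S1}, this shows that every regular class satisfies
\[
2^{-7\ell D}r^{|F_h|}\le\mu(h)\le r^{2|F_h|}.
\]
Hence $r^{-|F_h|}\le2^{21\ell^2}$. Since $1/r\ge2^{21}$, the claim follows.

(b) The total mass of the non-blank classes is $\E_\mu w(P)$. When a regular class $h$ is split, the irregular classes with any one letter have total mass less than $2^{-7\ell}\mu(h)$. So the irregular $t$-classes have mass at most $D2^{-\ell}$. Over all $t$, they account for at most $LD2^{-\ell}\le L/\ell$.

Now fix a path $P$ and a non-blank position $t$ whose class is regular but not live. Its item entered $F$ at some ancestor $s$ of $t$. The item occupies $t\in I_s$, so it lies in $I_s$. As it was not put in $\Pi$, its weight is less than $\ell^{-4}|I_s|$. The $s$-class of $P$ is regular, so at most $\ell^2$ items entered at $s$. The number of such positions $t$ is therefore at most $\sum_s\ell^{-2}|I_s|=DL/\ell^2\le3L/\ell$.

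(c) Let $h$ be a $t$-class. An item $u\in\Pi_h$ lies in $I_s$ for an ancestor $s$ of $t$ with $|I_s|\le\ell^4w_u$. All items strictly between $u$ and $v(h)$ also lie in $I_s$. So if $u\preceq v(h)$, its stage is in the window of $v(h)$. Finally, $\phi(v(h))\in A_h$ because $h$ is live.
\end{proof}

For a set $A$ of stages, put
\[
\chi_A=\rho^{-|A|}\,\one\{\text{all stages of $A$ are marked}\}.
\]
For a subset $B$ of a path, write $\chi_B$ for $\chi_{\phi(B)}$. Then $\E\chi_A=1$ and $\E[\chi_A\chi_{A'}]=\rho^{-|A\cap A'|}$.

\begin{lemma}\label{lem:var}
Let $h$ be a class, and let $h_1,h_2,\ldots\subseteq h$ be distinct regular classes at one node below that of $h$. Let $B_j\subseteq F_{h_j}\setminus F_h$ and $S=\sum_j\mu(h_j\mid h)\chi_{B_j}$. Then $S$ does not depend on the marks of $\phi(F_h)$, and
\[
\E S\le1,\qquad \operatorname{Var}S\le6\ell^{-7}.
\]
\end{lemma}
\begin{proof}
The disjoint sets $B_j$ and $F_h$ lie on a common path, so their stages are disjoint. The bound on the mean is immediate.

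If $A\subseteq\phi(B_k)$, then every path in $h_k$ contains one of the at most $(3\ell)^{|A|}$ sets that consist of one item outside $F_h$ for each stage of $A$. By \eqref{eq:inv}, these classes $h_k$ have total conditional mass at most $(3\ell r)^{|A|}$. Only pairs with a common stage contribute to the variance, so
\[
\operatorname{Var}S\le\sum_j\mu(h_j\mid h)\sum_{\emptyset\ne A\subseteq\phi(B_j)}(3\ell r/\rho)^{|A|}
\le(1+3\ell^{-9})^{\ell^2}-1\le6\ell^{-7}.\qedhere
\]
\end{proof}

\subsection{Assembling a Slow Chain}
\begin{proposition}\label{prop:lower}
Every distribution $\mu$ on paths satisfying \eqref{eq:S1} and \eqref{eq:S2} has
\[
\delta\,\E_\mu w(P)\le13\,\OPT/\kappa+72\,T_0 .
\]
\end{proposition}
\begin{proof}
\emph{Selection.} Put $\theta=1+1/D$. For a node $t$ and a regular class $h$ of its parent, let
\[
S_{t,h}=\sum_{h'}\mu(h'\mid h)\,\chi_{R_{h'}^+},
\]
where $h'$ ranges over the regular $t$-classes in $h$. Given the marks, we select classes from the top of the tree downward, using fresh randomness. The formal parent selects its only class. If the parent of $t$ selected $h$ and $S_{t,h}\le\theta$, then $t$ selects at most one regular class, choosing $h'\subseteq h$ with probability $\mu(h'\mid h)\chi_{R^+_{h'}}/\theta$. In all other cases $t$ selects nothing.

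The selected letters fit together. Write $x\le y$ for two letters if they are equal, if $y$ is blank, or if neither is blank and the stage of $x$ strictly precedes that of $y$. This is a partial order, and the letters of any one path are non-decreasing from left to right. Suppose that $t<t'$ both select, and let $s$ be their lowest common ancestor, so $t\le s\le t'$. Both selected classes lie in the class selected at $s$. A path from each shows that the letters selected at $t$, $s$ and $t'$ are non-decreasing. Consequently the selected items form a path. Each item $v$ appears with only one letter, and hence at no more than $w_v$ positions.

Let $U$ count the nodes that select a live class $h$ with $v(h)$ not rushed. Such an item is marked, since it belongs to $\Pi_h$. Lemma~\ref{lem:opt}(a) gives
\begin{equation}\label{eq:Uupper}
\E U\le4Q .
\end{equation}

Call a regular $t$-class $h$ \emph{blocked} if $S_{s,h^-}>\theta$ for some ancestor $s$ of $t$, where $h^-$ is the class of the parent of $s$ that contains $h$. Given the marks and thresholds, an unblocked class is selected with probability at least $\theta^{-D}\mu(h)\chi_{\Pi_h}$. Since $\theta^D\le3$,
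\begin{equation}\label{eq:Ulower}
3\,\E U\ge\sum_{h\text{ live}}\mu(h)-\Delta_1-\Delta_2,
\end{equation}
where
\[
\Delta_1=\sum_{h\text{ live}}\mu(h)\,\E[\chi_{\Pi_h}\one\{h\text{ blocked}\}],\qquad
\Delta_2=\sum_{h\text{ live}}\mu(h)\,\E[\chi_{\Pi_h}\one\{v(h)\text{ rushed}\}].
\]

\emph{Blocked classes.} Fix $t$, an ancestor $s$, and a regular class $h^-$ of the parent of $s$. Put $S=S_{s,h^-}$ and
\[
S'=\sum_h\mu(h\mid h^-)\,\chi_{\Pi_h\setminus\Pi_{h^-}},
\]
where $h$ ranges over the live $t$-classes in $h^-$. Lemma~\ref{lem:var} applies to both sums. So $(S,S')$ is independent of $\chi_{\Pi_{h^-}}$, and $\E S'^2\le2$. Chebyshev's inequality gives $\Pr(S>\theta)\le6D^2\ell^{-7}\le54\ell^{-5}$. By Cauchy--Schwarz, blocking these classes at $s$ contributes
\[
\mu(h^-)\,\E[S'\one\{S>\theta\}]\le11\,\ell^{-5/2}\mu(h^-).
\]
Summing over $h^-$, $s$ and $t$, and using $\ell\ge100$, we obtain
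\begin{equation}\label{eq:D1}
\Delta_1\le33L\ell^{-3/2}\le4L/\ell .
\end{equation}

\emph{Rushed items.} The stages of $\Pi_h$ outside $A_h$ come after $\phi(v(h))$. By Lemma~\ref{lem:opt}(c), we may therefore replace $\chi_{\Pi_h}$ by $\chi_{A_h}$ in $\Delta_2$. Thus $\Delta_2=\sum_v\E[\Gamma_v\one\{v\text{ rushed}\}]$, where
\[
\Gamma_v=\sum_{h\text{ live},\,v(h)=v}\mu(h)\chi_{A_h}.
\]
Put $m_v=\E\Gamma_v$ and $\hat g_v=g_v+H^{-1/2}$, and note that $\sum_vm_v\le L$.

A path belongs to at most $w_v$ of the classes in the sum for $\Gamma_v$, one for each position of $v$. Let $A$ contain $\phi(v)$. By Lemma~\ref{lem:classes}(c) and \eqref{eq:S2}, the classes in this sum with $A\subseteq A_h$ have total mass at most $w_v\hat g_vr^{|A|}$. Every intersection $A_h\cap A_{h'}$ contains $\phi(v)$, so
\[
\E\Gamma_v^2\le\sum_h\mu(h)\sum_{A:\ \phi(v)\in A\subseteq A_h}w_v\hat g_v\,(r/\rho)^{|A|}
\le2\ell^{-10}m_vw_v\hat g_v ,
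\]
where we used $|A_h|\le\ell^2$. There are at most $H^{1/2}$ items, each of weight less than $L$. Lemma~\ref{lem:opt}(b) therefore gives $\sum_vw_v\hat g_vb_v\le12\ell Q+L$. Two applications of Cauchy--Schwarz yield
\begin{equation}\label{eq:D2}
\Delta_2\le\sum_v\sqrt{b_v\,\E\Gamma_v^2}\le\sqrt{2\ell^{-10}L\,(12\ell Q+L)}\le Q+L/\ell .
\end{equation}

Combining \eqref{eq:Uupper}--\eqref{eq:D2} with Lemma~\ref{lem:classes}(b) gives $\E_\mu w(P)\le13Q+9L/\ell$. Multiply by $\delta$ and use \eqref{eq:L}.
\end{proof}

\subsection{Approximation Guarantee}
\begin{theorem}\label{thm:main}
Consider $N$ mandatory courses offered in every quarter, with an arbitrary prerequisite graph, arbitrary lists of modes, independent outcomes, and an effort budget that may be divided unequally. Algorithm~\ref{alg} runs in polynomial time. The expected time to graduation of its policy, taken over the algorithm's draws and the student's outcomes, is at most
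\[
624\,\OPT+156\,KT_0=O(\log\log N)\cdot\OPT .
\]
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:rounds} and~\ref{lem:spread} and Proposition~\ref{prop:lower}, the expected number of rounds is at most
\[
2K(13\,\OPT/\kappa+72T_0)+11KT_0=624\,\OPT+155KT_0 .
\]
By \eqref{eq:pack} and Lemma~\ref{lem:effort}, converting rounds into quarters adds at most $18T_0\le KT_0$. Finally, $T_0\le\OPT$ and $K=O(\log\log N)$.
\end{proof}

\textbf{Remark}: The factor $\log\log N$ multiplies only the value $T_0$ of the mean-value relaxation. The ratio is therefore constant whenever randomness makes $\OPT$ at least $T_0\log\log N$. The theorem also limits the value of information: setting a course's effort from the entire transcript, rather than from its own record and those of its prerequisites, gains at most a factor $O(\log\log N)$.

\section{Implications and Counter-Examples}
\subsection{Equal Effort and Course Availability}
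In the \emph{equal-effort model} of \cite{xu}, the student takes $k\le C$ feasible courses in a quarter, and each course $n$ taken fails independently with probability $\epsilon_n(k)$. We assume that $\epsilon_n$ is non-decreasing and $\epsilon_n(1)<1$. We may take $C\le N$. Let $\sigma\ge2$ be the least integer with $\sigma^\sigma\ge C$, so that $\sigma=O(\log C/\log\log C)$ for large $C$.

\begin{corollary}\label{cor:equal}
For mandatory courses offered in every quarter, the equal-effort model has a randomized polynomial-time approximation with ratio
\[
O(\sigma\log\log N)=O(\log N).
\]
If the loads $1,\dots,C$ form $s$ intervals on each of which every $\epsilon_n$ is constant, the ratio is $O(s\log\log N)$. If each course is offered at least once in every $\tau$ consecutive quarters, according to a known calendar, these ratios and that of Theorem~\ref{thm:main} grow by at most a factor $\tau$.
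\end{corollary}
\begin{proof}
Use the modes $(1/k,\epsilon_n(k))$ with $\epsilon_n(k)<1$, and call $k$ the \emph{level} of the mode. This relaxes the equal-effort model, so $\OPT$ is at most the equal-effort optimum.

To execute a round of $\pi_{\mathcal R}$, sort its attempts by increasing level. If the first remaining attempt has level $k$, put the first $k$ remaining attempts, or all of them if fewer remain, in one quarter. No attempt then has a greater failure probability than intended. We restore the intended probability by sometimes treating a pass as a failure, and simulate later attempts of that course by coin tosses.

Let $k_1\le\dots\le k_q$ be the opening levels of the quarters of a round with total effort $y$. For $j<q$, quarter $j$ carries effort at least $k_j/k_{j+1}$. At most $\sigma$ indices have $k_{j+1}>\sigma k_j$, so $q\le1+\sigma+\sigma y$. In the case of $s$ intervals, use only their right endpoints as levels; this is still a relaxation. At most $s-1$ indices then have $k_{j+1}>k_j$, so $q\le s+y$. The bounds on rounds and effort in the proof of Theorem~\ref{thm:main} give both ratios.

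For availability, replace each quarter by $\tau$ quarters and make each of its attempts when the course is offered. Loads do not increase, and restricting availability cannot decrease the optimum.
\end{proof}

\subsection{Why the Record in Prerequisites Matters}
In both examples below, $k$ is a large multiple of $4$. Every course has a \emph{light} mode with effort $1/N$ and failure probability $1/2$, and a \emph{sure} mode with failure probability $0$. Light attempts cost expected effort at most $2$ in total. Let $G_n=\lceil X_n/\ln2\rceil$ be the number of light attempts that $n$ would need. Since $\E(3/2)^{G_n}=3$, any $k$ courses satisfy
\begin{equation}\label{eq:geom}
\Pr\Big(\sum G_n>10k\Big)\le3^k(2/3)^{10k}\le2^{-k}.
\end{equation}

\begin{proposition}\label{prop:own}
There are instances with arbitrarily large $N$ on which every policy that fixes in advance the mode of the $j$th attempt of each course, for all $j$, has expected graduation time $\Omega(\sqrt{\log N})\cdot\OPT$.
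\end{proposition}
\begin{proof}
Take $2^{k^2}$ disjoint chains of $k$ courses, so $k=\Theta(\sqrt{\log N})$. Let the sure mode have effort $2^{k-k^2}$. Use light modes for $10k$ rounds and sure modes afterward. This takes at most $11k$ rounds and, by \eqref{eq:geom}, expected effort at most $k+2$. So $\OPT=O(k)$.

Now fix the modes in advance. Suppose that at least half of the chains contain a course with a sure mode among its first $k/4$ attempts. Then the expected effort, and hence the expected time, is at least
\[
2^{k^2-1}\cdot2^{-k/4}\cdot2^{k-k^2}\ge k^2 .
\]
Otherwise, at least half of the chains contain no such course. In each of these, independently with probability $2^{-k^2/4}$, all $k$ courses fail their first $k/4$ attempts. With probability $1-o(1)$ this happens in some chain, and graduation takes at least $k^2/4$ quarters.
\end{proof}

\subsection{Why a Clairvoyant Benchmark Fails}
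A \emph{clairvoyant} student knows all thresholds $X_n$ from the start, as the offline scheduler of \cite{crutch} does.

\begin{proposition}\label{prop:clair}
There are instances with arbitrarily large $N$ on which $\OPT$ is $\Omega(\sqrt{\log N})$ times the optimal expected graduation time of a clairvoyant student.
\end{proposition}
\begin{proof}
Take a complete tree of depth $k$ with branching $\beta=2^k$. The root represents graduation, and every other node is a course. The direct prerequisites of a node are its children. At depth $j$, the sure mode has effort $\beta^{1-j}$. Again $k=\Theta(\sqrt{\log N})$.

The clairvoyant student takes $n$ in the sure mode if $\sum_{m\succeq n}G_m>10k$, and in the light mode otherwise. Every chain then needs at most $10k$ light attempts and $k$ sure attempts. By \eqref{eq:geom}, the expected effort is at most $2+\sum_{j=1}^k\beta^j\beta^{1-j}2^{-k}=k+2$. So the expected time is $O(k)$.

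Now run an optimal adaptive policy. Let $f_z$ be the time at which all prerequisites of node $z$ have been passed, with $f_z=0$ at leaves. For an internal node $z$, let $\bar f_z$ be the average of $f_u$ over its children, and let $y_z$ count its children taken in the sure mode.

Consider the last $\beta/2$ children to become feasible, breaking ties by index. This set is determined before any of its members is attempted, so their thresholds are still independent exponentials. Each member has $G_u\ge k/4$ with probability at least $\beta^{-1/4}$. By Chebyshev's inequality, with probability at least $1/2$ there are at least $\beta^{3/4}/4$ such members.

If $f_z-\bar f_z<k/8$, then all of the last $\beta/2$ children have $f_z-f_u<k/4$. Those with $G_u\ge k/4$ must therefore have used the sure mode. It follows that
\[
\E[f_z-\bar f_z]+\frac{k}{2\beta^{3/4}}\,\E y_z\ge\frac k{16}.
\]
Multiply by $\beta^{-\mathrm{depth}(z)}$ and sum over the internal nodes. The first terms telescope to $\OPT$. The weighted sum of the $y_z$ is the effort spent on sure modes, whose expectation is at most $\OPT$. Hence $2\,\OPT\ge k^2/16$.
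\end{proof}

\section{Conclusion}
We studied adaptive sequencing of mandatory courses whose independent failures depend on the effort they receive. For courses offered every quarter and any prerequisite graph, rules learned from polynomially many simulated students give an $O(\log\log N)$-approximation when effort may be divided unequally. They give an $O(\log N)$-approximation when it is divided equally and failure probabilities are non-decreasing in the load. We do not know whether either factor can be made constant. The choice of electives and the optimization of grades are not covered by these results.

\end{document}
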